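\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{\operatorname{TV}}

\title{\bf An oracle efficient learner for right-censored outcomes that needs no model for the censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust regression with right-censored outcomes matches an oracle when the errors in the outcome model and the censoring hazard have a small enough product. If censoring reacts to the entire past of a process in an unknown way, no convergence rate for the hazard can be guaranteed. This paper shows that none is needed. We replace the estimated hazard by a sequential forecast, updated as censorings occur in the sample, and prove an oracle inequality in which an entropy integral for the outcome model takes the place of the product. It holds for any c\`adl\`ag process, bounded outcome and bounded censoring hazard under coarsening at random. Suppose that the law of the process given $d$ covariates lies in a model with Hellinger entropy exponent $\kappa$ and is $\beta_0$-smooth in the covariates, and that the regression function is $\beta$-smooth, $\beta\ge\beta_0$. The learner then converges at rate $n^{-1/\max\{2+d/\beta,\ \kappa+d/\beta_0\}}$, up to a logarithm if $\kappa=2$, uniformly over the censoring hazards. When the first term of the maximum is the larger, it is oracle efficient at every covariate value where the hazard is continuous in the covariates. A lower bound shows that the exponent cannot be improved for any $\kappa$.
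\end{abstract}

\noindent{\it Keywords:} Censoring unbiased transformation, coarsening at random, defensive forecasting, metric entropy, minimax rate, pseudo-outcomes.

\section{Introduction}\label{sec:intro}

Many outcomes are functionals $Y(X)$ of a process $X$ that is followed over time, and subjects often leave a study for reasons related to how that process has evolved. A regression of $Y(X)$ on baseline covariates $W$ must then be adjusted for censoring. The analyst may have a credible, if large, model for the process itself, but rarely has one for the way a whole trajectory influences the decision to drop out. This paper determines how large the first model may be if the second is to be dispensed with.

The standard adjustment combines inverse probability of censoring weights with an estimate of the Doob martingale $\E[Y(X)\mid X^u]$, where $X^u$ is the history at time $u$; see \citet{vdLR} and \citet{RvdL}. Building on the DR-learner of \citet{Ken}, \citet{San} developed this into a regression method for general c\`adl\`ag processes. Proposition~1 of that paper gives oracle efficiency when $\alpha_1+\alpha_2>\alpha$, where $n^{-\alpha_1}$, $n^{-\alpha_2}$ and $n^{-\alpha}$ are the rates for the martingale, the censoring hazard and the oracle regression. Conditions ensuring the nuisance rates are left open there, with the suggestion that the history will probably have to be reduced to a finite-dimensional summary. The same difficulty arises for scalar estimands. \citet{RGvdL} restrict both the process and the censoring mechanism to classes of bounded sectional variation, and \citet{MLR} assume outright that the integrated product of errors is negligible. If the hazard is merely bounded, the product condition must be used with $\alpha_2=0$. It then asks that the martingale be learned faster than the regression function, although the latter is the simpler object. Some restriction on at least one nuisance parameter is unavoidable \citep{RR}.

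A second literature chooses weights to balance a class of outcome models in the sample at hand. When missingness is decided at a single stage, this can give efficient estimators with no smoothness of the missingness probability \citep{HMZ,HW}. Recent work improves on the product rate for black-box function classes, with the partially linear model as the leading case \citep{GYCF,Gu}, and \citet{Pham} treat survival outcomes with baseline covariates. The single-stage arguments use that the weights do not depend on the outcome noise. For a process, today's outcome is tomorrow's covariate, so weights that balance entire trajectories depend on the noise which they multiply. There are longitudinal balancing methods for finitely many periods and kernel or linear models \citep{KS,VB}. We are not aware of a result for general function classes and history-dependent censoring in continuous time.

Our approach is to \emph{forecast} the censoring instead of estimating its law. The hazard used at time $u$ is computed from the data of all subjects up to $u$, and it is chosen to counteract the imbalances that have built up so far. Since it never looks ahead, the weights remain orthogonal to future noise. Forecasts can pass statistical tests without any knowledge of the data-generating mechanism, as discovered by \citet{FV}, and our construction adapts the defensive forecasting of \citet{VTS} to counting processes. We combine it with chaining \citep{Dud}, which has also been used in sequential prediction \citep{CBL}, and with a truncation in the spirit of \citet{Oss}.

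The main result is an oracle inequality that retains the product bound of \citet{San} but is also useful when the censoring hazard is learned at no rate. It yields the best convergence exponent that can be guaranteed from the Hellinger entropy of a model for the process, and a sharp threshold for oracle efficiency. In terms of the usual entropy rate $n^{-\alpha_1}$ for that model, the condition $\alpha_1+\alpha_2>\alpha$ is replaced by
\begin{equation}\label{eq:slogan}
\alpha_1>\frac{\alpha}{1+2\alpha}.
\end{equation}
For a marginal mean this reads $\alpha_1>1/4$, the familiar requirement, now placed on one nuisance parameter only. No Markov property, finite-dimensional summary, convexity or linear structure is assumed.

Section~\ref{sec:transform} constructs the forecast and the resulting pseudo-outcomes. Section~\ref{sec:asymp} gives the oracle inequality, the convergence rates and the lower bound, and Section~\ref{sec:disc} discusses limitations. The proofs are in the supplementary material at the end of the paper.

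\section{Censoring unbiased transformation with a forecast hazard}\label{sec:transform}

Let $X=(X(u))_{0\le u\le1}$ be a c\`adl\`ag process in a Polish space, with the covariates $W$ included in $X(0)$, and let $X^u=X(u\wedge\cdot)$. The outcome $Y=Y(X)$ is measurable with $|Y|\le1$, and the estimand is $m(w)=\E[Y\mid W=w]$ at a fixed point $w$. One observes $(C,X^C)$, where $C\in(0,1]$ and $C=1$ signifies complete follow-up. Put $R(u)=1_{(C\ge u)}$ and $N(u)=1_{(C\le u,\,C<1)}$. A \emph{history function} is a Borel function $v$ of a time and a path, and $v(u)$ is short for $v(u,X^u)$.

\begin{assumption}\label{as:car} (Coarsening at random with bounded hazard.)\\
For a known $L\ge1$ and an unknown history function $\gamma$ with values in $[0,L]$,
\[
\P(C\ge u\mid X)=G(u):=\exp\Big(-\int_0^u\gamma(t)\dd t\Big),\qquad 0\le u\le1.
\]
\end{assumption}

\noindent This assumption is in force throughout. Let $V$ be a history function with values in $[-1,1]$ such that $V(1)=Y$ and $V(u)=\E[Y\mid X^u]$ almost surely for almost every $u$. It can be obtained by conditioning on $(U,X^U)$ for an independent uniform variable $U$.

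\subsection{Transformation}

For a hazard $g$ with $G_g(u)=\exp(-\int_0^ug)$ and a history function $v$, the doubly robust transformation of \citet{San} is
\[
Y^*[g,v]=\frac{Y1_{(C=1)}}{G_g(1)}+\int_0^1\frac{v(u)}{G_g(u)}\big\{\mathrm{d}N(u)-R(u)g(u)\dd u\big\}.
\]
The oracle pseudo-outcome $Y^*=Y^*[\gamma,V]$ is bounded and satisfies $\E[Y^*\mid W]=m(W)$.

Take $n$ i.i.d.\ subjects and a linear smoother, that is, weights $p_1,\dots,p_n$ that depend on the sample only through $W^n=(W_1,\dots,W_n)$. Subjects with $p_i=0$ are discarded. The oracle estimator and the effective sample size are
\[
\tilde m(w)=\sum_ip_iY_i^*,\qquad n_e=1/\max_i|p_i|.
\]
Write $\E_0$ for expectation given $W^n$ and any independent training data. For a family of processes $v=(v_i)$, such as a history function evaluated on each subject, let
\[
\norm{v}^2=\sum_i|p_i|\,\E_0\int_0^1R_i(u)v_i(u)^2\dd u .
\]
Until Section~\ref{sec:rates}, the constants hidden in $\lesssim$ depend only on $L$ and on a bound $B\ge\sum_i|p_i|$.

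A \emph{forecast} is a family of jointly measurable processes $\hat\gamma_i(u)\in[0,L]$, $u\le C_i$, such that $\hat\gamma_i(u)$ is a function of $(C_j\wedge u,X_j^{C_j\wedge u})_{j\le n}$. It may thus use the past of every subject. For a forecast, put $\hat G_i=G_{\hat\gamma_i}$ and $\mathrm{d}\hat M_i=\mathrm{d}N_i-R_i\hat\gamma_i\dd u$, and define the \emph{imbalance} of a bounded history function $D$ by
\[
S(D)=\sum_ip_i\int_0^1\frac{D_i(u)}{\hat G_i(u)}\dd\hat M_i(u).
\]
Pseudo-outcomes based on a forecast are dependent across subjects. The first result reduces their analysis to the imbalance of a single function.

\begin{proposition}\label{prop:decomp} (Error decomposition.)\\
Let $\hat\gamma$ be a forecast, let $\hat V$ be a history function with values in $[-1,1]$, and put $\hat Y_i^*=Y_i^*[\hat\gamma_i,\hat V]$. Then
\begin{enumerate}[(a)]
\item $\sum_ip_i\hat Y_i^*-\tilde m(w)=S(\hat V-V)+\xi$, where $\E_0\xi^2\lesssim\norm{\hat\gamma-\gamma}^2/n_e$;
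\item $\E_0|S(D)|\lesssim\norm{D}\,\big(\norm{\hat\gamma-\gamma}+n_e^{-1/2}\big)$ for every bounded history function $D$;
\item $\sum_i|p_i|\,\E_0(\hat Y_i^*-Y_i^*)^2\lesssim\norm{\hat V-V}^2+\norm{\hat\gamma-\gamma}^2$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Section~\ref{app:decomp}. Part (b) is the usual product bound. We now construct a forecast for which $S(D)$ is small even when $\norm{\hat\gamma-\gamma}$ is not.

\subsection{Hazard forecast}\label{sec:forecast}

The construction has three inputs. The first is a pilot hazard $\tilde\gamma$, which can be any history function with values in $[0,L]$. The second is a number $\varrho\in(0,1]$. The third is a \emph{dictionary}: a countable set $\mathcal V$ of history functions with values in $[-1,1]$, thought of as candidates for $V$, together with code lengths $\ell(v)\ge1$ satisfying $\sum_ve^{-\ell(v)}\le1$, as in \citet{BC}.

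A \emph{test} is a triple $a=(v,v',\theta)$ with $v,v'\in\mathcal V$ and $\theta\in\{\pm1,\pm2,\pm4,\dots\}$. It receives the weight
\[
\omega_a=\varrho\,e^{-\ell(v)-\ell(v')}/(4|\theta|),
\]
so that $\sum_a\omega_a\le\varrho$. Let $\clip_I$ denote projection onto an interval $I$. The forecast is found by solving the following system forward in time:
\begin{align}
f_{a,i}(u)&=\frac{e^{-L}}{\hat G_i(u)}\,\clip_{[-1,1]}\Big(\theta\sqrt{n_e}\,p_i\{v_i(u)-v_i'(u)\}\Big),\label{eq:f}\\
K_a(u)&=\sum_i\int_0^uf_{a,i}(t)\dd\hat M_i(t)-L\sum_i\int_0^uR_i(t)f_{a,i}(t)^2\dd t,\label{eq:K}\\
\hat\gamma_i(u)&=\clip_{[0,L]}\Big(\tilde\gamma_i(u)+\frac1{|p_i|}\sum_a\omega_ae^{K_a(u-)}f_{a,i}(u)\Big).\label{eq:gamma}
\end{align}
One may view $\omega_ae^{K_a}$ as the capital of a gambler who bets that $v-v'$ is out of balance. Equation~\eqref{eq:gamma} raises the hazard of the subjects whom the successful gamblers expect to be censored, and lowers it for those whom they expect to stay. This limits how much the gamblers can win.

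\begin{theorem}\label{thm:forecast} (Balance without a censoring model.)\\
The system \eqref{eq:f}--\eqref{eq:gamma} has a unique solution, and $\hat\gamma$ is a forecast. Moreover:
\begin{enumerate}[(a)]
\item $\norm{\hat\gamma-\gamma}^2\le\norm{\tilde\gamma-\gamma}^2+2\varrho$;
\item if $v,v'\in\mathcal V$ and $\norm{v-v'}\le r$ with $0<r\le3\sqrt B$, then
\[
\E_0|S(v-v')|\lesssim\frac r{\sqrt{n_e}}\Big\{\ell(v)+\ell(v')+\log\Big(e+\frac1{\varrho r}\Big)\Big\}^{1/2}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{app:forecast}. By (a), the forecast is essentially as accurate as its pilot when $\varrho$ is small. The bound in (b) does not involve the quality of the pilot and holds even for $\tilde\gamma=0$.

\begin{remark}\label{rmk:discrete} (Censoring at scheduled visits.)\\
Suppose that censoring can also occur at finitely many fixed times $t_j<1$, with conditional probabilities $g_j(X^{t_j})\le1-\epsilon$. Insert after $t_j$ a unit interval on which $X$ is frozen, and move each censoring at $t_j$ to an independent uniform point of that interval. The hazard at its point $s$ is $g_j/(1-g_js)\le1/\epsilon$, so Assumption~\ref{as:car} holds after time is rescaled. The oracle pseudo-outcome is unchanged because $V$ is constant on the inserted interval. The results therefore cover panel data as well. \hfill$\triangledown$
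\end{remark}

\section{Asymptotics and inference}\label{sec:asymp}

The proposed learner is given in Algorithm~\ref{alg}. It differs from the sample splitting learner of \citet{San} by its second step.

\begin{algorithm}[ht]
\caption{Doubly robust learning with a forecast hazard.}\label{alg}
\textbf{Input:} Independent samples $D_I^n$ and $D_{II}^n$ of size $n$, a linear smoother, and $\varrho\in(0,1]$.
\begin{algorithmic}[1]
\State \textbf{Pilot estimation:} Using at most $D_I^n$, choose a pilot hazard $\tilde\gamma$, a pilot $\hat V$ for $V$, and a dictionary that contains $\hat V$ with $\ell(\hat V)=1$. Both pilots may be zero.
\State \textbf{Hazard forecast:} Solve \eqref{eq:f}--\eqref{eq:gamma} in $D_{II}^n$.
\State \textbf{Pseudo-outcome regression:} Form $\hat Y_i^*=Y_i^*[\hat\gamma_i,\hat V]$ in $D_{II}^n$ and apply the smoother.
\end{algorithmic}
\textbf{Output:} $\hat m(w)=\sum_ip_i\hat Y_i^*$.
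\end{algorithm}

\subsection{Oracle inequality}\label{sec:oracle}

Define
\[
\delta=\norm{\hat V-V},\qquad\zeta=\big(\norm{\tilde\gamma-\gamma}^2+2\varrho\big)^{1/2},\qquad H(r)=\min\{\ell(v):v\in\mathcal V,\ \norm{v-V}\le r\},
\]
with $\min\emptyset=\infty$. Thus $H(r)$ is the code length needed to describe the true Doob martingale to accuracy $r$. The algorithm uses none of these three quantities.

\begin{theorem}\label{thm:oracle} (Oracle inequality.)\\
For every $\varepsilon\in[0,\delta]$,
\[
\E_0|\hat m(w)-\tilde m(w)|\lesssim\varepsilon\zeta+\frac1{\sqrt{n_e}}\bigg[\zeta+\varepsilon+\int_\varepsilon^\delta\Big\{H(r)+\log\Big(e+\frac1{\varrho r}\Big)\Big\}^{1/2}\dd r\bigg].
\]
\end{theorem}

\noindent The proof is in Section~\ref{app:oracle}. The choice $\varepsilon=\delta$ gives $\delta\zeta+(\delta+\zeta)/\sqrt{n_e}$, so rate double robustness is preserved when $\varrho=1/n$. The choice $\varepsilon=\delta\wedge n_e^{-1/2}$ gives the following.

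\begin{corollary}\label{cor:eff} (Oracle efficiency without a censoring rate.)\\
Suppose that $\sum_i|p_i|=O_\P(1)$, $1/n_e=o_\P(1)$, $\varrho\to0$, and
\begin{enumerate}[(i)]
\item $\norm{\tilde\gamma-\gamma}=o_\P(1)$;
\item $\delta^2\log(e/\varrho)=o_\P(1)$;
\item $\int_{\delta\wedge n_e^{-1/2}}^\delta H(r)^{1/2}\dd r=o_\P(1)$.
\end{enumerate}
Then $\hat m(w)=\tilde m(w)+o_\P(n_e^{-1/2})$.
\end{corollary}

\noindent Condition (i) is plain consistency, and so in effect is (ii), because $\varrho$ may tend to zero arbitrarily slowly. Condition (iii) involves only $L^2$-approximation of $V$, with no brackets or supremum norms. Under these conditions $\hat m(w)$ inherits the limit distribution of the oracle. By Proposition~\ref{prop:decomp}(c), the variance estimator $\sum_ip_i^2\{\hat Y_i^*-\hat m(w)\}^2$ differs from its oracle version by $o_\P(1/n_e)$. The usual confidence intervals may hence be computed as though the pseudo-outcomes were independent observations, whenever those intervals are valid for the oracle and its variance is of order $1/n_e$.

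\subsection{Convergence rates and optimality}\label{sec:rates}

We now derive everything from a model for the uncensored data. Write $X=(W,Z)$ and $Y=Y(Z)$. Let $\mathcal Q$ be a known set of laws for the process $Z$, dominated by a probability measure $\nu$. Each law is identified with the square root of its density, so that the norm $\norm{\cdot}_\nu$ of $L^2(\nu)$ gives the Hellinger distance. The H\"older norm of order $\beta$ controls the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

\begin{assumption}\label{as:model} (Full-data model.)\\
The covariate $W$ has a density on $[0,1]^d$ with values in $[1/L,L]$. For some $\kappa>0$ and $0<\beta_0\le\beta$:
\begin{enumerate}[(i)]
\item for each $r\in(0,1]$, the set $\mathcal Q$ contains an $r$-net with at most $\exp(Lr^{-\kappa})$ elements;
\item the law $P_{w'}$ of $Z$ given $W=w'$ belongs to $\mathcal Q$ for every $w'$, and its root density $q_{w'}$, as a map from $[0,1]^d$ to $L^2(\nu)$, has H\"older norm of order $\beta_0$ at most $L$;
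\item $m$ has H\"older norm of order $\beta$ at most $L$.
\end{enumerate}
\end{assumption}

\noindent The case $d=0$ is allowed and corresponds to the marginal mean $\E[Y]$. Let $\mathcal P$ be the set of all distributions satisfying Assumptions~\ref{as:car} and~\ref{as:model}, and put
\[
\alpha^*=\frac1{\max\{2+d/\beta,\ \kappa+d/\beta_0\}}.
\]
The smoother is the sample mean if $d=0$. Otherwise it is local polynomial regression of degree $\lceil\beta\rceil-1$ with bandwidth $h$. Its kernel is bounded, nonnegative, supported on $[-1,1]^d$ and bounded away from zero near the origin. The output is truncated to $[-2,2]$, and it is set to zero if the local design is singular. From here on, constants may depend on $L,d,\kappa,\beta_0,\beta$ and the kernel.

\begin{theorem}\label{thm:upper} (Convergence rate and oracle efficiency.)
\begin{enumerate}[(a)]
\item With $\hat V=\tilde\gamma=0$, $\varrho=1$, $h=n^{-\alpha^*/\beta}$ and the dictionary of Section~\ref{app:dict},
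\[
\sup_{\P\in\mathcal P}\E|\hat m(w)-m(w)|\lesssim n^{-\alpha^*},
\]
with an additional factor $\log n$ if $\kappa=2$.
\item Suppose that $\kappa+d/\beta_0<2+d/\beta$. Let $nh^d\asymp n^{2\alpha}$ for some $\alpha\in(0,\alpha^*]$, where $\alpha=1/2$ if $d=0$. With $\varrho=1/\log n$ and the dictionary and pilots of Sections~\ref{app:dict} and~\ref{app:pilots},
\[
\hat m(w)=\tilde m(w)+o_\P(n^{-\alpha})
\]
for every $\P\in\mathcal P$ such that $w'\mapsto\gamma(u,w',z)$ is continuous at $w$ for all $(u,z)$. For $d=0$ this is every $\P\in\mathcal P$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower} (Lower bound.)\\
For all $d\ge0$, $\kappa>0$, $0<\beta_0\le\beta$ and all sufficiently large $L$, there are a model $\mathcal Q$ satisfying Assumption~\ref{as:model}(i) and an outcome $Y$ such that
\[
\inf_{\check m}\sup_{\P\in\mathcal P}\E|\check m-m(w)|\ge n^{-\alpha^*-o(1)},
\]
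where the infimum is over all estimators based on $n$ observations.
\end{theorem}

\noindent The proofs are in Sections~\ref{app:upper} and~\ref{app:lower}. The oracle rate is $n^{-\beta/(2\beta+d)}$ \citep{Sto}. It is attained in every model with $\kappa+d/\beta_0<2+d/\beta$, and under the opposite strict inequality there are models in which no estimator attains it. The usual entropy calculation \citep{Bir} gives the exponent $\alpha_1=1/(2+\kappa+d/\beta_0)$ for estimating the conditional law of $Z$, which turns the threshold into \eqref{eq:slogan}.

For $d=0$ the conclusion is particularly simple. \emph{If the law of the process lies in any model with Hellinger entropy exponent $\kappa<2$, then the mean of every bounded outcome can be estimated at rate $n^{-1/2}$, uniformly over all censoring hazards bounded by $L$.} The estimator in part (b) is asymptotically linear at each distribution in the model, with the nonparametric efficient influence function $Y^*-\E[Y]$.

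\begin{remark}\label{rmk:examples} (Processes with unbounded memory.)\\
Let $F:\mathbb R\to[1/2,2]$ and $k:[0,1]\to[-1,1]$ be unknown $1$-Lipschitz functions. Consider a marker started at zero with unit diffusion coefficient, or a counting process with event times $T_j$, whose drift or intensity at time $u$ is, respectively,
\[
F\Big(\int_0^uk(u-t)\tanh Z(t)\dd t\Big)\qquad\text{or}\qquad F\Big(\sum_{T_j<u}k(u-T_j)\Big).
\]
By Girsanov's theorem, the Kullback--Leibler divergence, and hence the squared Hellinger distance, is at most a constant times the expected integrated squared difference of the drifts or intensities. Supremum norm nets for $F$ and $k$ therefore give $\kappa=1$ in the first model. In the second they give any $\kappa>1$, since the number of events has Poisson tails and $F$ need only be approximated on an interval of length $O(\log(e/r))$. If $F$ and $k$ are uniformly Lipschitz in a scalar covariate, then $\beta_0=1$. For $\beta=2$, local linear regression is then oracle efficient at rate $n^{-2/5}$, however roughly the censoring hazard depends on the path. In contrast, the product condition with $\alpha_1=1/4$ would require $\alpha_2>3/20$. \hfill$\triangledown$
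\end{remark}

\section{Discussion}\label{sec:disc}

The censoring weights in a doubly robust learner only have to balance the plausible errors of the outcome model, and they must do so without looking ahead. A sequential forecast meets both requirements whether or not the hazard can be learned. A convergence rate for the censoring hazard can therefore be replaced by a bound on the size of the full-data model, and Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the admissible size.

The results have several limits. The dictionaries in Theorem~\ref{thm:upper} grow exponentially with the entropy, so the theorem describes what is statistically possible; we have not studied fast implementations or numerical performance. The outcome and the hazard are bounded, and the latter is stronger than the positivity assumption of \citet{San}. The rate in Theorem~\ref{thm:upper}(a) is uniform, whereas the efficiency in part (b) is pointwise in the distribution. Finally, the lower bound concerns the hardest model of a given entropy and determines the rate up to a factor $n^{o(1)}$. Particular models can be easier, as the Kaplan--Meier estimator shows for survival data without covariates.

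\appendix
\section*{Supplementary material}

\section{Proof of Proposition~\ref{prop:decomp}}\label{app:decomp}

\begin{proof}
(a) The transformation is affine in its second argument, so the decomposition holds with $\xi=\sum_ip_i\xi_i$ and $\xi_i=Y_i^*[\hat\gamma_i,V]-Y_i^*$. Since $\mathrm{d}(1/G_g)=(g/G_g)\dd u$ and $V(1)=Y$,
\[
Y^*[g,V]=\frac{V(C)}{G_g(C)}-\int_0^CV(u)\frac{g(u)}{G_g(u)}\dd u=V(C)+\int_0^C\{V(C)-V(u)\}\frac{g(u)}{G_g(u)}\dd u .
\]
Hence $\xi_i=\int_0^1b_i(u)e_i(u)\dd u$, where
\[
b_i=R_i\Big(\frac{\hat\gamma_i}{\hat G_i}-\frac{\gamma_i}{G_i}\Big),\qquad e_i(u)=R_i(u)\{V_i(C_i)-V_i(u)\}.
\]
For a single subject, Assumption~\ref{as:car} gives
\[
\E[R(u)V(C)\mid X]=\int_u^1V(t)\gamma(t)G(t)\dd t+YG(1).
\]
The factor $\gamma(t)G(t)$ is a function of $X^t$. On conditioning on $X^u$ we may therefore replace $V(t)$ by $Y$, which yields, for almost every $u$,
\[
\E[R(u)V(C)\mid X^u]=\E[YG(u)\mid X^u]=V(u)G(u)=\E[R(u)V(u)\mid X^u].
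\]
As $e(u)$ vanishes on $(C<u)$, it follows that $\E[e(u)\mid X^u,C\wedge u]=0$.

Let $i\ne j$ and $t\le u$. Condition on $(X_j^u,C_j\wedge u)$ and on the complete data of all other subjects. This fixes $W^n$, $b_i(t)$, $b_j(u)$ and $e_i(t)$, while $e_j(u)$ still has mean zero by independence of the subjects. Thus $\E_0[b_i(t)e_i(t)b_j(u)e_j(u)]=0$ for almost all $t\le u$. The case $t>u$ is symmetric, so $\E_0[\xi_i\xi_j]=0$. Furthermore, $|e_i|\le2$ and $\int|b_i|\le(1+L)e^L\int R_i|\hat\gamma_i-\gamma_i|$, whence
\begin{equation}\label{eq:xi}
\xi_i^2\lesssim\int_0^1R_i(\hat\gamma_i-\gamma_i)^2\dd u .
\end{equation}
Part (a) follows because $p_i^2\le|p_i|/n_e$.

(b) Condition on $X_1,\dots,X_n$. In the filtration generated by the $N_i$, the processes $M_i=N_i-\int R_i\gamma_i\dd u$ are orthogonal martingales and $D_i/\hat G_i$ is predictable. Write
\[
S(D)=\sum_ip_i\int\frac{D_i}{\hat G_i}\dd M_i+\sum_ip_i\int R_i\frac{D_i}{\hat G_i}(\gamma_i-\hat\gamma_i)\dd u .
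\]
The first term has second moment at most $Le^{2L}\norm{D}^2/n_e$. By the Cauchy--Schwarz inequality, the second has absolute mean at most $e^L\norm{D}\norm{\hat\gamma-\gamma}$.

(c) With $D=\hat V-V$ we have $\hat Y_i^*-Y_i^*=\xi_i+\int(D_i/\hat G_i)\dd\hat M_i$. Since $N_i$ jumps at most once, the square of the integral is $\lesssim\int D_i^2\dd N_i+\int R_iD_i^2\dd u$, whose mean is $\lesssim\E_0\int R_iD_i^2\dd u$. Combine this with \eqref{eq:xi}.
\end{proof}

\section{Proof of Theorem~\ref{thm:forecast}}\label{app:forecast}

\begin{proof}
Regard $\Gamma_i(u)=\int_0^uR_i\hat\gamma_i\dd t$ and $K_a(u)$ as the unknowns. The truncations ensure that $0\le\Gamma_i\le L$, $|f_{a,i}|\le1$ and $|K_a|\le n(1+2L)$. Between consecutive censoring times, the unknowns solve integral equations whose integrands are bounded and measurable in time. They are also Lipschitz in $(\Gamma,K)$ for the supremum norm on this bounded set, because $\sum_a\omega_a\le1$. Picard iteration gives a unique solution that depends measurably on the data observed so far. At a censoring time, \eqref{eq:K} prescribes the jump of each $K_a$. Thus $\hat\gamma$ is a well-defined forecast.

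(a) Let $\Phi(u)=\sum_a\omega_ae^{K_a(u)}$ and $s_i(u)=\sum_a\omega_ae^{K_a(u-)}f_{a,i}(u)$. Condition on $X_1,\dots,X_n$. Almost surely no two of the $N_i$ jump together, so
\[
\mathrm{d}\Phi(u)=\sum_i\sum_a\omega_ae^{K_a(u-)}\Big\{(e^{f_{a,i}}-1)\dd N_i-R_i\big(\hat\gamma_if_{a,i}+Lf_{a,i}^2\big)\dd u\Big\}.
\]
All integrands are bounded and predictable, and $N_i$ has intensity $R_i\gamma_i$. For $|f|\le1$ we have $\gamma_i(e^f-1)\le\gamma_if+Lf^2$. Consequently,
\begin{equation}\label{eq:drift}
\E_0\Phi(1)\le\varrho+\sum_i\E_0\int_0^1R_is_i(\gamma_i-\hat\gamma_i)\dd u .
\end{equation}
Now $\hat\gamma_i$ is the projection of $\tilde\gamma_i+s_i/|p_i|$ onto an interval containing $\gamma_i$, so that $(\tilde\gamma_i+s_i/|p_i|-\hat\gamma_i)(\gamma_i-\hat\gamma_i)\le0$. It follows that
\[
2s_i(\gamma_i-\hat\gamma_i)\le2|p_i|(\hat\gamma_i-\tilde\gamma_i)(\gamma_i-\hat\gamma_i)\le|p_i|\big\{(\gamma_i-\tilde\gamma_i)^2-(\gamma_i-\hat\gamma_i)^2\big\}.
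\]
Inserting this in \eqref{eq:drift} gives
\begin{equation}\label{eq:basic}
2\,\E_0\Phi(1)+\norm{\hat\gamma-\gamma}^2\le2\varrho+\norm{\tilde\gamma-\gamma}^2 .
\end{equation}
This proves (a), and it shows that $\E_0\Phi(1)\le1+BL^2/2$.

(b) Let $\theta\ge1$ be a power of two, and consider the tests $a=(v,v',\theta)$ and $\bar a=(v,v',-\theta)$. They have equal weights, and $f_{\bar a,i}=-f_{a,i}$. Put $x_i=\theta\sqrt{n_e}\,p_i(v_i-v_i')$. Since $n_ep_i^2\le|p_i|$,
\begin{equation}\label{eq:x}
\sum_i\E_0\int R_ix_i^2\dd u\le\theta^2r^2 .
\end{equation}
By \eqref{eq:K} and $|f_{a,i}|\le|x_i|$,
\[
\Big|\sum_i\int f_{a,i}\dd\hat M_i\Big|\le\max\{K_a(1),K_{\bar a}(1)\}+L\sum_i\int R_ix_i^2\dd u,
\]
and the maximum is at most $\log\{\Phi(1)/\omega_a\}$. By Jensen's inequality, \eqref{eq:basic} and \eqref{eq:x}, the left side has mean $\lesssim\log(1/\omega_a)+\theta^2r^2$. Next,
\[
\theta\sqrt{n_e}\,S(v-v')=e^L\sum_i\int f_{a,i}\dd\hat M_i+\sum_i\int\frac{x_i-\clip_{[-1,1]}(x_i)}{\hat G_i}\dd\hat M_i .
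\]
As $|x-\clip_{[-1,1]}(x)|\le x^2$, the last sum is bounded in absolute value by $e^L\sum_i\int x_i^2(\mathrm{d}N_i+LR_i\dd u)$, whose mean is at most $2Le^L\theta^2r^2$. Therefore
\[
\sqrt{n_e}\,\E_0|S(v-v')|\lesssim\frac{\ell(v)+\ell(v')+\log(1/\varrho)+\log\theta}\theta+\theta r^2 .
\]
Let $\Lambda=\ell(v)+\ell(v')+\log\{e+1/(\varrho r)\}$, and take the smallest power of two with $\theta\ge\max\{1,\sqrt\Lambda/r\}$. Since $r\lesssim1$, we have $\theta\asymp\sqrt\Lambda/r$ and $\log(1/\varrho)+\log\theta\lesssim\Lambda$. The right side is then $\lesssim r\sqrt\Lambda$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:oracle} and Corollary~\ref{cor:eff}}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By Proposition~\ref{prop:decomp}(a) and Theorem~\ref{thm:forecast}(a), $\E_0|\xi|\lesssim\zeta/\sqrt{n_e}$. It remains to bound $S(\hat V-V)$, which vanishes if $\delta=0$. We may assume that the integral is finite and that $\varepsilon>0$, since the case $\varepsilon=0$ follows by taking limits.

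Put $r_j=2^{-j}\delta$, and let $J\ge0$ be the smallest integer with $r_J<4\varepsilon$. Let $v_0=\hat V$. For $1\le j\le J$ we have $r_j\ge2\varepsilon$, and we choose $v_j\in\mathcal V$ with $\norm{v_j-V}\le r_j$ and $\ell(v_j)=H(r_j)$. These functions are non-random under $\E_0$, and
\[
S(\hat V-V)=\sum_{j=1}^JS(v_{j-1}-v_j)+S(v_J-V).
\]
By Proposition~\ref{prop:decomp}(b), the last term has absolute mean $\lesssim\varepsilon(\zeta+n_e^{-1/2})$. For the other terms, $\norm{v_{j-1}-v_j}\le3r_j\le3\sqrt B$ and $\ell(v_{j-1})+\ell(v_j)\le2H(r_j)$. The function $\Lambda(r)=H(r)+\log\{e+1/(\varrho r)\}$ is non-increasing, so Theorem~\ref{thm:forecast}(b) gives
\[
\sqrt{n_e}\sum_{j=1}^J\E_0|S(v_{j-1}-v_j)|\lesssim\sum_{j=1}^Jr_j\Lambda(r_j)^{1/2}\le2\sum_{j=1}^J\int_{r_j/2}^{r_j}\Lambda(r)^{1/2}\dd r\le2\int_\varepsilon^\delta\Lambda(r)^{1/2}\dd r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
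Work on the event $\sum_i|p_i|\le B$, whose probability can be made arbitrarily close to one, and take $\varepsilon=\delta\wedge n_e^{-1/2}$. The logarithm contributes at most
\[
\delta\{\log(1/\varrho)\}^{1/2}+\int_0^\delta\{\log(e+1/r)\}^{1/2}\dd r=o_\P(1)
\]
to the integral. Since $\zeta=o_\P(1)$, we obtain $\sqrt{n_e}\,\E_0|\hat m(w)-\tilde m(w)|=o_\P(1)$. The conditional Markov inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $I_h=\{w'\in[0,1]^d:|w'-w|_\infty\le h\}$. The normalized local Gram matrix has an expectation whose eigenvalues are bounded below, and its entries have variance $\lesssim1/(nh^d)$. Chebyshev's inequality and the reproduction of polynomials \citep[Section~1.6]{Tsy} therefore give an event $\Omega_n$, determined by $W^n$, such that $\P(\Omega_n^c)\lesssim1/(nh^d)$ and, on $\Omega_n$,
\begin{equation}\label{eq:lp}
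\sum_i|p_i|\lesssim1,\qquad n_e\asymp nh^d,\qquad\Big|\sum_ip_im(W_i)-m(w)\Big|\lesssim h^\beta .
\end{equation}
Also, $p_i=0$ unless $W_i\in I_h$. For $d=0$ these facts are trivial.

\subsection{The dictionary}\label{app:dict}

Fix a regular conditional distribution of $Z$ given $(U,Z^U)$ when $Z\sim\nu$, and write $\nu_u[\cdot]$ for the corresponding conditional expectation given $Z^u$. For $q\in L^2(\nu)$ define the history function
\[
v_q(u)=\nu_u[Yq^2]/\nu_u[q^2],
\]
taken as zero when the denominator is zero or infinite. By Bayes' formula, $V=v_{q_W}$.

\begin{lemma}\label{lem:hell}
If $P$ has root density $q$ and $q'\in L^2(\nu)$ is arbitrary, then
\[
\E_P\int_0^1\{v_q(u)-v_{q'}(u)\}^2\dd u\le36\,\norm{q-q'}_\nu^2 .
\]
\end{lemma}

\begin{proof}
Put $a^2=\nu_u[q^2]$ and $b^2=\nu_u[(q-q')^2]$. Since $\nu_u[(Y-v_{q'})q'^2]=0$, the Cauchy--Schwarz inequality gives
\[
a^2|v_q-v_{q'}|=\big|\nu_u[(Y-v_{q'})(q^2-q'^2)]\big|\le2b(2a+b).
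\]
If $b\le a$, this yields $a|v_q-v_{q'}|\le6b$. If $b>a$, the same bound follows from $|v_q-v_{q'}|\le2$. Square it and integrate with respect to $\nu$ and $u$.
\end{proof}

Let $k\ge0$ and $r=2^{-k}$. Divide $I_h$ into $\lceil hr^{-1/\beta_0}\rceil^d$ congruent boxes, whose sides are then at most $2r^{1/\beta_0}$. Place in each box an affine copy of a fixed set of interpolation nodes for polynomials of degree $\lceil\beta_0\rceil-1$. Assign an element of the $r$-net of $\mathcal Q$ to each node and interpolate, obtaining a piecewise polynomial map $w'\mapsto q'_{w'}\in L^2(\nu)$. Let $\mathcal V_k$ consist of the history functions $v_{q'_W}$ arising from all such assignments, extended by zero for $W\notin I_h$. Then
\[
\log|\mathcal V_k|\lesssim(1+h^dr^{-d/\beta_0})\,r^{-\kappa}.
\]
If each node is assigned the net element closest to the true root density there, Taylor's formula and the boundedness of the Lagrange basis give $\sup_{w'\in I_h}\norm{q_{w'}-q'_{w'}}_\nu\lesssim r$. By Lemma~\ref{lem:hell} and \eqref{eq:lp}, the corresponding $v\in\mathcal V_k$ satisfies $\norm{v-V}\lesssim r$ on $\Omega_n$.

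The dictionary consists of $\hat V$, with code length $1$, and of all the $\mathcal V_k$, whose elements receive code length $k+2+\log|\mathcal V_k|$. A function that occurs more than once keeps its shortest length. Then $\sum_ve^{-\ell(v)}\le1$. On $\Omega_n$ we have $\delta\lesssim1$ and
\begin{equation}\label{eq:H}
H(r)^{1/2}\lesssim r^{-\kappa/2}+h^{d/2}r^{-\kappa_1/2},\qquad0<r\le\delta,\qquad\text{where }\kappa_1=\kappa+d/\beta_0 .
\end{equation}
For $d=0$ the two terms coincide, so the second need only be considered when $d\ge1$.

\subsection{Proof of part (a)}

Put $\varepsilon_n=n^{-\alpha^*}=h^\beta$. Since $\beta_0\le\beta$, we have $1/\alpha^*-d/\beta\ge\max\{2,\kappa\}$, and hence
\[
(nh^d)^{-1/2}\le\varepsilon_n^{\max\{2,\kappa\}/2}\le\varepsilon_n .
\]
The event $\Omega_n^c$ thus contributes $\lesssim\varepsilon_n$ to the risk. The oracle pseudo-outcomes are bounded and conditionally independent with means $m(W_i)$, so \eqref{eq:lp} gives $\E_0|\tilde m(w)-m(w)|\lesssim\varepsilon_n$ on $\Omega_n$.

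Apply Theorem~\ref{thm:oracle} on $\Omega_n$ with $\varepsilon=\delta\wedge\varepsilon_n$. As $\zeta\lesssim1$ and $\varrho=1$, all terms that do not involve $H$ are $\lesssim\varepsilon_n$. The first term of \eqref{eq:H} contributes
\[
\lesssim(nh^d)^{-1/2}\varepsilon_n^{1-\max\{2,\kappa\}/2}\le\varepsilon_n,
\]
with a factor $\log n$ if $\kappa=2$. If $d\ge1$, then $1/\alpha^*>2$ and $1/\alpha^*\ge\kappa_1$, so the second term contributes
\[
\lesssim n^{-1/2}\int_{\varepsilon_n}^\infty r^{-1/(2\alpha^*)}\dd r\lesssim n^{-1/2}\varepsilon_n^{1-1/(2\alpha^*)}=\varepsilon_n .
\]
Truncation of the output does not increase the error. This proves (a), with a constant that does not depend on $Y$. \qed

\subsection{The pilots and the proof of part (b)}\label{app:pilots}

The hypothesis and $\beta_0\le\beta$ imply $\kappa<2$. We construct the pilots from $D_I^n$ and verify the conditions of Corollary~\ref{cor:eff}. For laws with root densities $q$ and $q'$, the total variation distance satisfies $\norm{q-q'}_\nu^2/2\le\TV\le\norm{q-q'}_\nu$.

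\emph{The outcome pilot.} We use the minimum distance method of \citet{Yat}. For any measurable set $A$ of paths, $w'\mapsto P_{w'}(A)=\int_Aq_{w'}^2\dd\nu$ has H\"older norm $\lesssim1$ of order $\beta_0$. Part (a), with $Y=1_A$ and $\beta=\beta_0$, therefore supplies an estimator $\hat P(A)$ with
\[
\E|\hat P(A)-P_w(A)|\lesssim n^{-c},\qquad c=1/(2+d/\beta_0),
\]
uniformly in $A$. It has zero pilots and so can be computed from $D_I^n$ alone.

For large $n$, take an $r_n$-net $\{Q_j\}$ of $\mathcal Q$ with $r_n=\{4L/(c\log n)\}^{1/\kappa}$ and at most $n^{c/4}$ elements, and denote its root densities by $q^{(j)}$. Let $\mathcal A$ be the family of sets $\{q^{(j)}>q^{(k)}\}$. Then $\Delta=\max_{A\in\mathcal A}|\hat P(A)-P_w(A)|$ has mean $\lesssim n^{-c/2}$. Let $\hat Q$, with root density $\hat q$, minimize $\max_{A\in\mathcal A}|Q_j(A)-\hat P(A)|$ over the net. If $Q_j$ is within $r_n$ of $P_w$, then
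\[
\TV(\hat Q,Q_j)=\max_{A\in\mathcal A}|\hat Q(A)-Q_j(A)|\le2(r_n+\Delta),
\]
so $\norm{\hat q-q_w}_\nu^2\le6r_n+4\Delta$. Set $\hat V=v_{\hat q}$. By Assumption~\ref{as:model}(ii), $\sup_{w'\in I_h}\norm{q_{w'}-q_w}_\nu$ is at most a constant times a negative power of $n$. Lemma~\ref{lem:hell} now gives $\delta^2=O_\P\{(\log n)^{-1/\kappa}\}$, which implies condition (ii) for $\varrho=1/\log n$.

\emph{The hazard pilot.} Fix refining partitions $\mathcal B_k$ of the space of pairs (time, path of $Z$), such that $\mathcal B_k$ has at most $k$ cells and the partitions generate the Borel $\sigma$-algebra. Take $k=\lceil\log n\rceil$. Among the $n'$ subjects of $D_I^n$ with $W\in I_h$, let $O_A$ be the average number of censorings, and $E_A$ the average time at risk, for which $(u,Z^u)$ lies in the cell $A$. On $A$ put $\tilde\gamma=\clip_{[0,L]}(O_A/E_A)$, or zero if $E_A=0$.

Let $\rho_n$ be the measure defined by
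\[
\int g\dd\rho_n=\E\Big[\int_0^1R(u)g(u,W,Z^u)\dd u\ \Big|\ W\in I_h\Big],
\]
and let $\bar\gamma$ be the $L^2(\rho_n)$-projection of $\gamma$ onto the functions that are constant on cells. On a cell $A$,
\[
\rho_n(A)\,|\tilde\gamma-\bar\gamma|\le|O_A-\bar\gamma E_A|+L|E_A-\rho_n(A)| .
\]
Given $n'\ge1$, both differences on the right have mean zero and variance $\lesssim\rho_n(A)/n'$. Hence $\int(\tilde\gamma-\bar\gamma)^2\dd\rho_n=O_\P(k/n')=o_\P(1)$.

For the approximation error, let $\gamma_k$ be the conditional expectation of $\gamma(U,w,Z^U)$ given the cell of $\mathcal B_k$ containing $(U,Z^U)$, when $Z\sim P_w$. By the projection property,
\[
\int(\gamma-\bar\gamma)^2\dd\rho_n\le\sup_{w'\in I_h}\Big[\E_{P_w}\{\gamma(U,w',Z^U)-\gamma_k(U,Z^U)\}^2+L^2\,\TV(P_{w'},P_w)\Big].
\]
The right side tends to zero by continuity at $w$, dominated convergence and martingale convergence. Since $\max_i|p_i|\lesssim1/(nh^d)$ on $\Omega_n$,
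\[
\E\big[\norm{\tilde\gamma-\gamma}^21_{\Omega_n}\mid D_I^n\big]\lesssim\int(\tilde\gamma-\gamma)^2\dd\rho_n=o_\P(1),
\]
which gives condition (i).

\emph{The entropy integral.} The first term of \eqref{eq:H} integrates to $O(\delta^{1-\kappa/2})=o_\P(1)$. If $d\ge1$, then $1/\alpha\ge2+d/\beta>\max\{2,\kappa_1\}$, and we choose $\kappa'$ strictly between $\max\{2,\kappa_1\}$ and $1/\alpha$. On $\Omega_n$, the second term contributes
\[
\lesssim h^{d/2}\int_{n_e^{-1/2}}^\infty r^{-\kappa'/2}\dd r\lesssim h^{d/2}n_e^{\kappa'/4-1/2}\asymp n^{(\alpha\kappa'-1)/2}\to0 .
\]
Thus condition (iii) holds, and Corollary~\ref{cor:eff} applies with $n_e^{-1/2}\asymp n^{-\alpha}$. The truncation to $[-2,2]$ is inactive with probability tending to one. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof compares two mixtures, as in \citet{RTLV}, and matches their moments to a high fixed order. This device goes back to \citet{LNS} and was recently used for rough designs by \citet{AL}. Here the regression function must stay smooth for every draw from the priors, so they are placed on two level sets of a rational function.

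\begin{lemma}\label{lem:moments}
For every integer $J\ge2$ there are $c_0>0$ and probability measures $\Pi_0,\Pi_1$ for $(\pi,x)\in[1/2,1]^J\times[-1,1]^J$ whose moments of total degree less than $J$ agree, and such that $\sum_jx_j/\pi_j$ equals $0$ under $\Pi_0$ and $c_0$ under $\Pi_1$, almost surely.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of $(\pi,x)\in[1/2,1]^J\times[-1/2,1/2]^J$ with $\sum_jx_j/\pi_j=0$, and let $F=\sum_jx_j\prod_{i\ne j}\pi_i$. Suppose that a polynomial $g$ vanishes on $\Sigma$. Substituting $x_J=-\pi_J\sum_{j<J}x_j/\pi_j$ in $g$ gives a rational function of the other variables that vanishes on an open set, and hence identically. So $F$, which is linear in $x_J$, divides $g$ over the field of such rational functions. The two coefficients of $F$ as a polynomial in $x_J$ are coprime, because none of $\pi_1,\dots,\pi_{J-1}$ divides the constant one. By Gauss's lemma, $F$ divides $g$ in the polynomial ring. As $F$ has degree $J$, no non-zero polynomial of lower degree vanishes on $\Sigma$.

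Let $\psi(y)\in\mathbb R^k$ list the monomials of degree less than $J$ at $y=(\pi,x)$. By the above, there are $y_1,\dots,y_k\in\Sigma$ for which the $\psi(y_i)$ form a basis. Let $\Pi_0$ be uniform on these points. Obtain $y_i'$ from $y_i$ by adding $c_0\pi_J$ to $x_J$. For small $c_0>0$ the $\psi(y_i')$ still form a basis, and the coordinates of $\int\psi\dd\Pi_0$ in that basis are close to $1/k$ and so positive. They sum to one because $\psi$ includes the constant monomial. Let $\Pi_1$ put these masses on the $y_i'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The model.} Let $Z(u)=(T,Y1_{(u=1)})$, where $T$ is uniform on $[0,1]$ and $Y$ given $T$ is Bernoulli with mean $\mu(T)$. Let $\mathcal Q$ be the set of these laws as $\mu:[0,1]\to[1/4,3/4]$ ranges over the functions with H\"older norm of order $1/\kappa$ at most one. This class has supremum norm entropy $O(r^{-\kappa})$ \citep{KT}, and the Hellinger distance is at most a constant times the supremum distance. So Assumption~\ref{as:model}(i) holds for large $L$.

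Take $W$ uniform and independent of $T$, and let $\mu$ depend on $W$ as well. Given $X$, let $C=1$ with probability $\pi(W,T)\in[1/2,1]$, and otherwise let $C$ be uniform on $(0,1)$. The hazard is $(1-\pi)/\{1-(1-\pi)u\}\le1$, so Assumption~\ref{as:car} holds for every measurable $\pi$. Fix a smooth $\chi\ge0$ supported in $(-1,1)^d$ with $\sum_{l\in\mathbb Z^d}\chi(\cdot-l)=1$, and a smooth non-zero $\varphi\ge0$ supported in $(0,1)$. For $d=0$, read $\chi=1$.

\emph{The oracle exponent.} Take $\pi=1$ and compare $\mu=1/2$ with $\mu(w',t)=1/2+ch^\beta\chi\{(w'-w)/h\}$, where $h=n^{-1/(2\beta+d)}$. For small $c>0$ both distributions belong to $\mathcal P$, and the Kullback--Leibler divergence between the samples is $O(c^2)$. Since $\chi(0)=1$, the two-point bound \citep[Chapter~2]{Tsy} shows that the minimax risk is $\gtrsim n^{-\beta/(2\beta+d)}$.

\emph{The exponent $1/\kappa_1$.} Recall that $\kappa_1=\kappa+d/\beta_0$. Fix $\tau>0$ and an integer $J>1+1/\tau$; the constants below may depend on them. Put $\varepsilon=n^{-(1+\tau)/\kappa_1}$ and $b=\varepsilon^{1/\beta_0}$, and let $M\asymp\varepsilon^{-\kappa}$ be a multiple of $2^dJ$. Label the intervals $[j/M,(j+1)/M)$, $0\le j<M$, by the elements of $\{0,1\}^d$, using each label equally often. A \emph{cell} is a set
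\[
b\{l+(-1,1)^d\}\times[j/M,(j+1)/M),\qquad l\in\mathbb Z^d,
\]
that meets $[0,1]^{d+1}$ and for which $l$ modulo $2$ is the label of interval $j$. The cells are disjoint. For each $l$, divide its $M/2^d$ cells into groups of size $J$.

Under hypothesis $\iota\in\{0,1\}$, draw the parameters $(\pi_{l,j},x_{l,j})$ of each group from $\Pi_\iota$, independently across groups. Let $\pi=\pi_{l,j}$ on cell $(l,j)$ and $\pi=1$ outside the cells, and set
\[
\mu(w',t)=\frac12+c\varepsilon\sum_{(l,j)}\frac{x_{l,j}}{\pi_{l,j}}\,\chi(w'/b-l)\,\varphi(Mt-j).
\]
We have $\varepsilon M^{1/\kappa}\lesssim1$ and $\varepsilon b^{-\beta_0}=1$. For small $c$, each $\mu(w',\cdot)$ therefore defines a law in $\mathcal Q$, and $\sqrt\mu$ and $\sqrt{1-\mu}$ have bounded H\"older norms of order $\beta_0$ in $w'$, uniformly in $t$. This gives Assumption~\ref{as:model}(ii). By Lemma~\ref{lem:moments} and the partition of unity, $m$ is a constant function for every draw. It equals $1/2$ under hypothesis $0$, and under hypothesis $1$ it equals
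\[
\frac12+c_1\varepsilon,\qquad c_1=\frac{c\,c_0}{2^dJ}\int\varphi>0 .
\]
Both priors are thus supported on $\mathcal P$.

The law of the design $(W_i,T_i)_{i\le n}$ is the same for all draws, and so is the law of $C$ given that $C<1$. Given its design point, a subject is censored, observed with $Y=1$, or observed with $Y=0$, with probabilities $1-\pi$, $\pi\mu$ and $\pi(1-\mu)$. On cell $(l,j)$ these are affine in $(\pi_{l,j},x_{l,j})$. Given the design, the mixture likelihood therefore factorizes over groups, and the factor of a group is the prior mean of a polynomial whose degree is at most the number of subjects in it. By Lemma~\ref{lem:moments}, the two mixtures agree on the event that every group contains fewer than $J$ subjects.

Each group has probability $P_g\lesssim b^d/M\asymp\varepsilon^{\kappa_1}=n^{-1-\tau}$. The total variation distance between the mixtures is consequently at most
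\[
\sum_g(nP_g)^J\le n\,\big(n\max_gP_g\big)^{J-1}\lesssim n^{1-\tau(J-1)}\to0 .
\]
The values of $m(w)$ differ by $c_1\varepsilon$, so the minimax risk is at least $c_1n^{-(1+\tau)/\kappa_1}/4$ for large $n$. Since $\tau>0$ is arbitrary, the two bounds together prove the theorem.
\end{proof}

\end{document}
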